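# ON THE WORST-CASE RATE OF HYBRID SAMPLERS FOR TARGETS WITH EXPONENTIAL TAILS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fort, Moulines, Roberts and Rosenthal proved that the random scan Metropolis algorithm (RSM) on $\mathbb R^d$ is geometrically ergodic under two main conditions. Far from the origin, the target must decay at rate $\alpha$ along some coordinate, for displacements in a window $[\delta,\Delta]$, and the proposed steps must be at least of order $d/\alpha$. We examine how far this theorem can be improved. Steps of that order are needed if the drift function is a function of the target density. For geometric ergodicity itself, it suffices that the proposals charge the window, but the rate may be exponentially poor in $d$. If the decaying coordinate can be chosen at distance at least $\Delta$ from zero, then for a fixed proposal the worst-case spectral gap at infinity is $d^{-1}(1-e^{-\alpha\Delta})^d$, up to factors which stay bounded as $d$ and $\Delta$ grow. The exact Gibbs sampler does not improve this order. Without the restriction on the coordinate, the lower bound holds with base $\tanh(\alpha\Delta/2)$, and this base is attained for narrow windows. In both settings, the worst-case gap is of order $1/d$ exactly when $\alpha\Delta\ge\log d-O(1)$.

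**Keywords:** Markov chain Monte Carlo; Metropolis-within-Gibbs; spectral gap; Hardy inequality.

**AMS subject classification:** 65C05, 60J05.

# 1. Introduction

Many Markov chain Monte Carlo algorithms for a distribution $\pi$ on $\mathbb R^d$ move one coordinate at a time. If each $M_i$ is a Markov kernel which preserves $\pi$ and changes only the $i$-th coordinate, we call $d^{-1}(M_1+\cdots+M_d)$ a *hybrid sampler*. Drawing from the full conditional distributions gives the random scan Gibbs sampler. Making a symmetric random walk Metropolis step, with increment density $q_i$ in direction $i$, gives the RSM. These algorithms are intended for large $d$, so it matters what the known conditions for their geometric ergodicity guarantee as $d$ grows.

Roberts and Rosenthal (1998) proved geometric ergodicity of the RSM under a curvature condition on the contours of the target density $p$. Fort, Moulines, Roberts and Rosenthal (2003), hereafter FMRR, removed that condition. Their result for exponential tails (Theorem 6; we use the numbering of the preprint) has two main hypotheses. The first, (A3′) below, says that far from the origin there is always a coordinate along which $p$ decays at rate $\alpha$, for displacements in $[\delta,\Delta]$. The second is

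$$\min_{1\le i\le d}\int_\delta^\Delta y\,q_i(y)\,dy\ \ge\ \frac{d}{\alpha(e-1)}. \tag{1}$$

Thus the steps must grow linearly with the dimension, and the theorem is empty unless $\alpha\Delta\ge 2d/(e-1)$. Its proof uses the drift function $p^{-s}$.

More recent quantitative work rests on other assumptions. Qin, Ju and Wang (2023) and Ascolani, Roberts and Zanella (2024) compare hybrid samplers with the Gibbs sampler, through the mixing of the conditional updates. Ascolani, Lavenant and Zanella (2024) and Secchi and Zanella (2025) obtain gaps of optimal order for smooth, strongly log-concave targets. Condition (A3′) implies neither log-concavity nor uniform mixing of the conditional updates.

In this paper we find the rate that (A3′) itself guarantees. A tail condition cannot bound the spectral gap from below, since it leaves $p$ free on bounded sets. We therefore use the *gap at infinity* $\gamma_\infty$. It bounds the spectral gap from above, and $1-\gamma_\infty$ is the best drift constant that any drift function can give outside a bounded set. Our results are as follows.

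- Condition (1) can be replaced by the requirement that each $q_i$ charges $[\delta,\Delta]$. Then $\gamma_\infty\ge c\,d^{-1}\tanh^d(\alpha\Delta/2)$, with an explicit $c$ not involving $d$. If moreover the inward moves in (A3′) do not cross zero, the base improves to $1-e^{-\alpha\Delta}$ (Theorem 4).
- For $d\ge3$, the second bound is optimal up to a constant factor, and the first base is optimal for narrow windows. The targets which show this are slow for *every* hybrid sampler (Theorem 5 and Corollary 6).
- Condition (1) cannot be weakened by more than a constant factor if the drift function is required to be a function of $p$ (Proposition 7).

The closest earlier method is that of uphill paths on discrete spaces, due to Yang, Wainwright and Jordan (2016) and developed by Zhou and Chang (2023) and Chang and Zhou (2024). These results require the probability ratio along each step to exceed the number of neighbours, which here would mean $e^{\alpha\Delta}>2d$. We also use uphill paths. To obtain the exact order below that threshold, we prove a Hardy inequality for forests in a product lattice. Its proof combines the inequality of Harris (1960) with the comparison between percolation and capacity on trees due to Lyons (1992). Our slow targets contain an entropic barrier, a mechanism used for other samplers and targets by Bandeira, Maillard, Nickl and Wang (2023).

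Write $e_1,\dots,e_d$ for the standard basis. The following are the standing assumptions of FMRR.

**(A1)** $\pi$ has a positive and continuous Lebesgue density $p$ on $\mathbb R^d$.

**(A2)** Each $q_i$ is a symmetric probability density on $\mathbb R$, and there are $\eta,h>0$ such that $q_i\ge\eta$ on $[-h,h]$ for all $i$.

From $x$, the kernel $P_i$ draws $y$ from $q_i$ and moves to $x+ye_i$ with probability $1\wedge\{p(x+ye_i)/p(x)\}$. Otherwise it stays at $x$. The RSM kernel is $P_{\rm RS}:=d^{-1}\sum_iP_i$. It is reversible with respect to $\pi$, and under (A1) and (A2) it is Lebesgue-irreducible and aperiodic (FMRR, Proposition 2).

# 2. A rate of convergence without large steps

### 2.1. Background and assumptions

Fix $\alpha>0$ and $1/\alpha\le\delta<\Delta\le\infty$. The tail condition of FMRR is the following.

**(A3′)** Every sequence tending to infinity in $\mathbb R^d$ has a subsequence $\{x^j\}$ such that, for one index $i$ and all finite $y\in[\delta,\Delta]$,

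$$\lim_j\frac{p(x^j)}{p(x^j-\operatorname{sign}(x^j_i)\,y\,e_i)}\le e^{-\alpha y},\qquad \lim_j\frac{p(x^j+\operatorname{sign}(x^j_i)\,y\,e_i)}{p(x^j)}\le e^{-\alpha y}. \tag{2}$$

This allows $x_i^j$ to be so small that the inward move crosses zero. Such crossings affect the rate, so we also consider the version which excludes them.

**(A3⁺)** Condition (A3′) holds, and the subsequence and index can be chosen with $\liminf_j|x^j_i|\ge\Delta$.

All the examples for which FMRR verify (A3′) satisfy (A3⁺). In place of (1), we assume only that

$$\xi:=\min_{1\le i\le d}\int_\delta^\Delta q_i(y)\,dy>0. \tag{3}$$

For a kernel $P$ preserving $\pi$ and $f\in L^2(\pi)$, let $\mathcal E(f):=\langle f,(I-P)f\rangle_\pi$. By a *cube* we mean a set $[-R,R]^d$. Define

$$\gamma(P):=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\pi f},\qquad \gamma_\infty(P):=\sup_{K\text{ cube}}\ \inf_{f=0\text{ on }K}\frac{\mathcal E(f)}{\pi(f^2)}.$$

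If $f=0$ on $K$, then $\operatorname{Var}_\pi f\ge\pi(K)\pi(f^2)$ by the Cauchy–Schwarz inequality. Hence $\gamma\le\gamma_\infty$. The test functions $\mathbb 1_{\{x_1>j\}}$ show that $\gamma_\infty\le1/d$ for every hybrid sampler. For the RSM,

$$\mathcal E(f)=\frac1{2d}\sum_{i=1}^d\int\Gamma_i(x)\,dx,\qquad \Gamma_i(x):=\int\big(p(x)\wedge p(x+ye_i)\big)\big(f(x+ye_i)-f(x)\big)^2q_i(y)\,dy. \tag{4}$$

As in FMRR, an irreducible kernel $P$ is *$V$-uniformly ergodic with rate $r>1$* if $V\ge1$, $\pi(V)<\infty$, and $\|P^n(x,\cdot)-\pi\|_V\le C_0r^{-n}V(x)$ for some $C_0$, all $n$ and $\pi$-almost all $x$. Here $\|\mu\|_V:=\sup_{|f|\le V}|\mu(f)|$. The following facts are standard, and we include short proofs.

**Proposition 1.** *Assume (A1), and let $P$ be reversible with respect to $\pi$.*

*(a) $1-\gamma_\infty(P)$ is the infimum of those $\lambda$ for which some almost everywhere finite Borel function $V\ge1$ satisfies $PV\le\lambda V$ outside a bounded set.*

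*(b) If $P$ is $V$-uniformly ergodic with rate $r$, then $1-1/r\le\gamma(P)$.*

*(c) Under (A2), if $\gamma(P_{\rm RS})>0$, then $P_{\rm RS}$ is $V$-uniformly ergodic for some $V$.*

*Proof.* (a) Reversibility and the bound $2f(x)f(z)\le f(x)^2V(z)/V(x)+f(z)^2V(x)/V(z)$ give $\langle f,Pf\rangle_\pi\le\pi(f^2PV/V)$. So the drift inequality implies $\gamma_\infty\ge1-\lambda$.

Conversely, let $1-\gamma_\infty<\lambda<1$ (for $\lambda\ge1$, take $V=1$). The operator $\mathbb 1_{K^c}P\mathbb 1_{K^c}$ is self-adjoint and preserves positivity, so its norm is the supremum of its Rayleigh quotient. For a large cube $K$, this is some $\lambda'<\lambda$. The hitting time $\tau$ of $K$ then satisfies $\mathbb P_\pi(\tau>n)\le(\lambda')^n$. Thus $V(x):=\mathbb E_x[\lambda^{-\tau}]$ is $\pi$-integrable, and $PV=\lambda V$ outside $K$.

(b) For bounded centred $f$, we have $\langle f,P^{2n}f\rangle_\pi=O(r^{-2n})$. Hence the spectral measure of $f$ is carried by $[-1/r,1/r]$. Such $f$ are dense among the centred functions.

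(c) An irreducible, aperiodic, reversible kernel whose norm on the centred functions of $L^2(\pi)$ is less than one is $V$-uniformly ergodic for some $V$ (Roberts and Rosenthal (1997), Section 2). It remains to bound the spectrum away from $-1$. We use level sets, as in Rudolf and Ullrich (2013). With $f_t:=f\mathbb 1_{\{p>t\}}$, Plancherel's theorem gives

$$\langle f,P_if\rangle_\pi\ge\int_0^\infty\!\!\iint f_t(x)f_t(x+ye_i)q_i(y)\,dy\,dx\,dt\ge(\inf\hat q_i)\,\pi(f^2).$$

The characteristic function $\hat q_i$ is continuous, vanishes at infinity and never equals $-1$. Hence $\inf\hat q_i>-1$. □

### 2.2. A Hardy inequality

Let $S:=\mathbb N^d\times\{0,1\}^n$, where $\mathbb N=\{0,1,\dots\}$. For $x,z\in S$, put $D(x,z):=\sum_k|z_k-x_k|$ if $z_k\ge x_k$ for all $k\le d$, and $D(x,z):=\infty$ otherwise. Then $D$ satisfies the triangle inequality. For $0<u<1$, the sum

$$Z:=\sum_{z\in S}u^{D(x,z)}=(1-u)^{-d}(1+u)^n$$

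does not depend on $x$.

**Proposition 2.** *Let $S_0\subset S$, $T:S\setminus S_0\to S$ and $w:S\to(0,\infty)$ satisfy $D(Tx,x)=1$ and $w(x)\le u\,w(Tx)$ for all $x\notin S_0$. Then, for every $f$ vanishing on $S_0$,*

$$\sum_{x\in S}w(x)f(x)^2\le\frac{24\,Z}{1-u}\,E(f),\qquad E(f):=\sum_{x\notin S_0}w(x)\big(f(x)-f(Tx)\big)^2. \tag{5}$$

*Proof.* Along an orbit of $T$, the first $d$ coordinates do not increase and $w$ increases strictly. So every orbit reaches $S_0$, and $T$ is the parent map of a forest with roots $S_0$. Call $a$ a descendant of $x$ if $T^ka=x$ for some $k\ge0$. In that case $D(x,a)\le k$, so

$$w(a)\le u^{D(x,a)}w(x). \tag{6}$$

*Step 1: a recursion.* Fix a finite set $A\subset\{f\ge1\}$, and let $A_x$ be the set of descendants of $x$ in $A$. In Steps 1 and 2 we consider only vertices with $A_x\neq\emptyset$. Put

$$b_x:=\frac1{Z\,w(x)}\sum_{z\in S}\max_{a\in A_x}w(a)u^{D(a,z)}.$$

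By (6) and the triangle inequality, $0<b_x\le1$. Keeping only the terms $z\in A_x$ gives $w(A_x)\le Zw(x)b_x$.

Let $x\notin A$, and let $\nu$ be the product probability measure $\nu(z):=u^{D(x,z)}/Z$. For each child $c$ of $x$, put $u_c:=w(c)/w(x)\le u$, and define on the support of $\nu$

$$g_c(z):=\max_{a\in A_c}\frac{w(a)}{w(x)}\,u^{D(a,z)-D(x,z)}\in[0,1].$$

Then $\nu(g_c)=u_cb_c$ and $\nu(\max_cg_c)=b_x$.

The quantity $u^{D(a,z)-D(x,z)}$ is a product over coordinates. For $k\le d$, the factor is $u^{x_k-a_k}\mathbb 1_{\{z_k\ge a_k\}}$. For $k>d$, it is $1$ if $a_k=x_k$ and $u^{1-2|z_k-x_k|}$ otherwise. So every $g_c$ is a non-decreasing function of the variables $|z_k-x_k|$, which are independent under $\nu$.

Harris' inequality states that, for non-negative non-increasing functions of independent real variables, the mean of the product is at least the product of the means. Therefore

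$$1-b_x\ge\nu\Big(\prod_c(1-g_c)\Big)\ge\prod_c(1-u_cb_c).$$

With $\ell(b):=-\log(1-b)$, this reads

$$\ell(b_x)\le\sum_c\ell(u_cb_c)<\infty,\qquad x\notin A. \tag{7}$$

*Step 2: comparison with the energy.* For $0<b\le1$, with $1/\ell(1):=0$, let

$$\psi(b):=\frac1b-\frac1{\ell(b)}=\int_0^1\frac{1-(1-b)^t}{b}\,dt.$$

The map $b\mapsto1-(1-b)^t$ is convex, vanishes at $0$, and has slope $t$ there. Hence $\psi$ is non-decreasing and $\psi\ge1/2$. Setting $C:=2/(1-u)$, we obtain

$$\frac{u_c}{\ell(u_cb)}-\frac1{\ell(b)}=\psi(b)-u_c\psi(u_cb)\ge\frac{1-u_c}2\ge\frac1C. \tag{8}$$

Let $E_x$ be the part of the sum $E(f)$ indexed by the strict descendants of $x$. We claim that

$$(1-f(x))_+^2\,w(x)\,\ell(b_x)\le C\,E_x,\qquad x\notin A. \tag{9}$$

We use induction on the largest number of generations between $x$ and a point of $A_x$. By (7) and (8), it is enough to show that for each child $c$,

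$$\frac{(1-f(x))_+^2\,w(c)}{1/\ell(b_c)+1/C}\le C\,E_c+C\,w(c)\big(f(c)-f(x)\big)^2. \tag{10}$$

If $c\in A$, this holds because $(1-f(x))_+\le|f(c)-f(x)|$. If $c\notin A$, the Cauchy–Schwarz inequality gives

$$(1-f(x))_+^2\le\Big(\frac1{\ell(b_c)}+\frac1C\Big)\Big(\ell(b_c)(1-f(c))_+^2+C\big(f(c)-f(x)\big)^2\Big),$$

and (10) follows from the induction hypothesis. This proves (9).

At a root $x$ we have $f(x)=0$, so $w(A_x)\le Zw(x)\ell(b_x)\le ZC\,E_x$. Summing over the roots and taking the supremum over $A$ yields $w(\{f\ge1\})\le ZC\,E(f)$.

*Step 3: truncation.* Following Maz'ya (1985), let $f_k:=(|f|-2^k)_+\wedge2^k$ for $k\in\mathbb Z$. Step 2, applied to $2^{-k}f_k$, gives $4^kw(\{|f|\ge2^{k+1}\})\le ZC\,E(f_k)$. Since $\sum_k|f_k(x)-f_k(z)|\le|f(x)-f(z)|$, we have $\sum_kE(f_k)\le E(f)$. Finally, $f^2\le12\sum_k4^k\mathbb 1_{\{|f|\ge2^{k+1}\}}$, and (5) follows. □

We transfer this inequality to $\mathbb R^d$ by decomposing the space into translates of a lattice. For a cube $K$, let $O_K$ be the set of points outside $K$ with no zero coordinate.

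**Proposition 3.** *Assume (A1). Let $L_1,\dots,L_d>0$ and $0<u<1$, and let $i:O_K\to\{1,\dots,d\}$ be Borel. Put $Tx:=x-\operatorname{sign}(x_{i(x)})L_{i(x)}e_{i(x)}$, and suppose that $p(x)\le u\,p(Tx)$ on $O_K$. Then, for all Borel $f$,*

$$\pi(f^2)^{1/2}\le Z^{1/2}\Big[\Big(\frac{24\,J(f)}{1-u}\Big)^{1/2}+\pi(f^2\mathbb 1_K)^{1/2}\Big],\qquad J(f):=\int_{O_K}p(x)\big(f(x)-f(Tx)\big)^2dx, \tag{11}$$

*with $Z=\{(1+u)/(1-u)\}^d$. If $|x_{i(x)}|\ge L_{i(x)}$ on $O_K$, then (11) holds with $Z=(1-u)^{-d}$.*

*Proof.* For $\omega\in\prod_k(0,L_k)$, consider the lattice $\omega+\prod_kL_k\mathbb Z$. In coordinate $k$ and for $j\in\mathbb N$, label $\omega_k+jL_k$ by $(j,0)$ and $\omega_k-(j+1)L_k$ by $(j,1)$. This identifies the lattice with $\mathbb N^d\times\{0,1\}^d$. The map $T$ either lowers one $j$ by one or flips one bit. So Proposition 2 applies, with $w=p$ and with the lattice points of $K$ as roots. Under the additional assumption no bit is flipped, and we apply it with $n=0$ in each orthant.

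Let $\varrho(x)$ be the root of $x$. The function $f-f\circ\varrho$ vanishes on $K$ and has the same increments along $T$ as $f$. Integrating (5) over $\omega$ gives $\pi((f-f\circ\varrho)^2)\le24ZJ(f)/(1-u)$. By (6), the descendants of a root $z$ have total weight at most $Zp(z)$. Hence $\pi((f\circ\varrho)^2)\le Z\pi(f^2\mathbb 1_K)$. Minkowski's inequality gives (11). □

### 2.3. Main result

Decreasing $h$ in (A2) if necessary, we assume from now on that $h\le1/\alpha$ and $h<\Delta-\delta$.

**Theorem 4.** *Assume (A1), (A2), (A3′) and (3). Then $P_{\rm RS}$ is $V$-uniformly ergodic for some $V$. With $\theta(y):=\tanh(\alpha y/2)$ and $\theta(\infty):=1$,*

$$\gamma_\infty(P_{\rm RS})\ge10^{-5}\alpha^2\eta h^3\xi\ \frac{\theta(\Delta)^d}{d} \tag{12}$$

*and*

$$\gamma_\infty(P_{\rm RS})\ge\frac{\xi}{38}\ \frac{\theta(\delta)^d}{d}. \tag{13}$$

*Under (A3⁺), both bounds hold with $\theta(y):=1-e^{-\alpha y}$.*

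*Proof. Step 1: choice of directions.* Take $\beta\in(0,\alpha)$ and $L\in(\delta+h,\Delta)$, close enough to $\alpha$ and $\Delta$ that $\beta L\ge1$ and $\int_\delta^Lq_i>\xi/2$ for all $i$. Put

$$B(x,i):=\{y\in[\delta,L]:\ p(x-\operatorname{sign}(x_i)\,y\,e_i)\ge e^{\beta y}p(x)\}.$$

Call $i$ *admissible* for $x$ if

$$L\in B(x,i),\qquad \operatorname{Leb}\big([\delta,L]\setminus B(x,i)\big)\le h/12,\qquad\int_{B(x,i)}q_i\ge\xi/2.$$

Under (A3⁺), we also require $|x_i|\ge L$.

There is a cube $K$ such that every $x\in O_K$ has an admissible index. Otherwise, some sequence of points without one tends to infinity. Take the subsequence and index given by (A3′), or by (A3⁺). Each $y\in[\delta,L]$ lies in $B(x^j,i)$ for large $j$. By dominated convergence $i$ is eventually admissible, a contradiction.

Let $i(x)$ be the least admissible index. Proposition 3 applies with all $L_k=L$ and $u=e^{-\beta L}$. Since $\beta L\ge1$, we have $24/(1-u)<38$.

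*Step 2: replacing a step of length $L$ by proposed steps.* We show that

$$J(f)\le\frac{1444\,d}{\beta^2\eta h^3\xi}\,\mathcal E(f),\qquad f\in L^2(\pi). \tag{14}$$

Fix an index $i$ and a sign $\sigma$. Let $H:=\{x\in O_K:i(x)=i,\ \operatorname{sign}(x_i)=\sigma\}$ and $G_i:=\int\Gamma_i(x)\,dx$. For $x\in H$, write $B=B(x,i)$ and $F(t):=f(x-\sigma te_i)$.

Divide $[\delta,L]$, from left to right, into $N:=\lceil2(L-\delta)/h\rceil$ intervals $I_1,\dots,I_N$ of equal length. This length lies in $[h/3,h/2]$, so $B\cap I_k$ has measure at least $h/4$. Let $F_k$ be the average of $F$ over $B\cap I_k$, which is defined for almost all $x$.

Let $s\in B\cap I_k$ and $t\in B\cap(I_k\cup I_{k+1})$, where $I_{N+1}:=\emptyset$. Then $q_i(t-s)\ge\eta$, and the density at both $x-\sigma se_i$ and $x-\sigma te_i$ is at least $e^{\beta(k-1)h/3}p(x)$. By Jensen's inequality, for all such $t$,

$$p(x)\big(F(t)-F_k\big)^2\le\frac4{\eta h}\,e^{-\beta(k-1)h/3}\,\Gamma_i(x-\sigma te_i). \tag{15}$$

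For $t\in B$, let $k(t)$ be the index of the interval containing $t$. Then

$$|F(0)-F(L)|\le|F(0)-F(t)|+|F(t)-F_{k(t)}|+\sum_{k=1}^{N-1}|F_{k+1}-F_k|+|F(L)-F_N|.$$

Take $L^2$ norms with respect to the measure

$$\mathbb 1_H(x)\,p(x)\,dx\ \frac{\mathbb 1_B(t)\,q_i(t)\,dt}{\int_Bq_i}.$$

The squared norms of the four kinds of terms on the right are at most, respectively,

$$\frac{2G_i}{\xi},\qquad\frac{4G_i}{\eta h\xi},\qquad\frac{8G_i}{\eta h}\,e^{-\beta(k-1)h/3},\qquad\frac{4G_i}{\eta h}.$$

The first bound follows from the definition of $\Gamma_i$. The others follow from (15) and the translation invariance of $dx$. For the second we also use $\int_\delta^Lq_i\le1/2$. For the third we average (15) over $t\in B\cap I_{k+1}$, which costs a factor at most $(4/h)(h/2)$. For the fourth we take $t=L$.

Now $\eta h\le1/2$, $\xi\le1/2$ and $\beta h\le1$. Using $1/(1-e^{-t})\le1+1/t$, we get

$$\Big(\int_Hp(x)\big(f(x)-f(Tx)\big)^2dx\Big)^{1/2}\le\Big(3+\sqrt2+\frac2{1-e^{-\beta h/6}}\Big)\Big(\frac{G_i}{\eta h\xi}\Big)^{1/2}\le\frac{19}{\beta h}\Big(\frac{G_i}{\eta h\xi}\Big)^{1/2}.$$

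Square this and sum over $\sigma$ and $i$. Since $\sum_iG_i=2d\,\mathcal E(f)$, this proves (14).

*Step 3: proof of (12) and of ergodicity.* If $f=0$ on $K$, then (11) and (14) give

$$\pi(f^2)\le\frac{10^5Z\,d}{\beta^2\eta h^3\xi}\,\mathcal E(f).$$

As $\beta\uparrow\alpha$ and $L\uparrow\Delta$, we have $Z\to\theta(\Delta)^{-d}$ in both cases. This proves (12).

Let $\gamma_K$ be the spectral gap of the RSM with target $\pi(\cdot\,|K)$, in which proposals leaving $K$ are rejected. Applying (11) to $f-\pi(f|K)$ gives

$$\frac1{\gamma(P_{\rm RS})}\le2Z\Big(\frac{10^5\,d}{\beta^2\eta h^3\xi}+\frac1{\gamma_K}\Big). \tag{16}$$

To see that $\gamma_K>0$, note that $p$ is bounded above and below on $K$, so it suffices to treat the uniform distribution. Tensorisation of the variance reduces this to an interval. There it follows from (A2), by chaining finitely many overlapping subintervals of length at most $h$. Hence $\gamma(P_{\rm RS})>0$, and Proposition 1(c) applies.

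*Step 4: proof of (13).* Here we choose the lattice at random. Let $0<\beta<\alpha$ and $u:=e^{-\beta\delta}$. For a cube $K$, let $\Lambda_K$ be the set of $(L_1,\dots,L_d)\in(\delta,\Delta)^d$ such that every $x\in O_K$ has an index $i$ with

$$p(x)\le u\,p(x-\operatorname{sign}(x_i)L_ie_i),$$

and also, under (A3⁺), with $|x_i|\ge L_i$. The sets $\Lambda_K$ are relatively closed. By the argument of Step 1, they increase to $(\delta,\Delta)^d$ as $K$ increases to $\mathbb R^d$.

For a vector in $\Lambda_K$, apply Proposition 3 with the least such index. Since $p(Tx)>p(x)$, no pair of points is traversed by $T$ in both directions. So, for $f$ vanishing on $K$,

$$\pi(f^2)\le\frac{24Z}{1-u}\sum_{i=1}^d\int\big(p(x)\wedge p(x+L_ie_i)\big)\big(f(x+L_ie_i)-f(x)\big)^2dx.$$

Let the $L_i$ be independent, with densities proportional to $q_i$ on $(\delta,\Delta)$. Taking expectations and using (4),

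$$\mathbb P(\Lambda_K)\,\pi(f^2)\le\frac{24Z\,d}{(1-u)\,\xi}\,\mathcal E(f).$$

Letting $K\uparrow\mathbb R^d$ and then $\beta\uparrow\alpha$ gives (13), because $\alpha\delta\ge1$. □

**Remark 1.** The proof uses only the first inequality in (2), and only with $\limsup$ in place of $\lim$. When $\Delta=\infty$, the bound (12) has the best possible order $1/d$ for fixed $\alpha$, $\delta$ and any fixed Gaussian proposal. Condition (1) would require a variance of order at least $d^2$.

**Remark 2.** Condition (3) cannot be omitted. Take $d=1$ and $p\propto e^{-U}$, with $U(x)=2x^2/\delta+|x|\cos(2\pi x/\delta)$. For fixed $y$ and $x\to+\infty$,

$$U(x+y)-U(x)=x\{g(x+y)-g(x)\}+O(1),\qquad g(x):=4x/\delta+\cos(2\pi x/\delta).$$

Since $g(x+y)-g(x)\ge2$ for $y\ge\delta$, (A3⁺) holds with $\Delta=\infty$. However, $g$ has strict local minima at points $x_0+j\delta$. If $q_1$ has small enough support, the rejection probability at these points tends to one. It is continuous in $x$, so its essential supremum is one. This excludes geometric ergodicity (Roberts and Tweedie (1996)).

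# 3. Targets for which every hybrid sampler is slow

Under (A3′) and (3), the RSM moves with probability at least $\xi/d-o(1)$ from every distant point. Bounds based on rejection probabilities, such as those of Roberts and Tweedie (1996) and Brown and Jones (2022), therefore cannot detect the exponential factor in (12). We show that this factor is nevertheless present. In our targets, two coordinates are confined to a cell until all the other coordinates are small at the same time.

### 3.1. Main result

Let $d\ge3$ and $\Delta<\infty$. Let $v:\mathbb R\to\mathbb R_+$ be even, Lipschitz and non-decreasing on $\mathbb R_+$. Suppose that, for some $\kappa\ge\Delta/2$,

$$v(t)-v(t-y)\ge\alpha y,\qquad t\ge\kappa,\quad y\in[\delta,\Delta]. \tag{17}$$

Then $e^{-v}$ is integrable, and we put $m:=\int_{-\kappa}^\kappa e^{-v}\big/\int_{\mathbb R}e^{-v}$. Let $C_j:=\{t:j\le|t|\le j+1\}$ and $\mathcal D:=\bigcup_{j\ge0}C_j\times C_j$. Define

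$$W(x):=(x_1^2+x_2^2)\operatorname{dist}\big((x_1,x_2),\mathcal D\big),\qquad s(x):=\sum_{k=3}^d(|x_k|-\kappa)_+,$$

$$p(x)\propto\exp\Big(-\sum_{k=1}^dv(x_k)-W(x)\,s(x)\Big). \tag{18}$$

**Theorem 5.** *The density (18) satisfies (A1) and (A3′), and it satisfies (A3⁺) if $\kappa\ge\Delta$. Every hybrid sampler $P$ for this target, including the random scan Gibbs sampler and the RSM with any proposals, satisfies*

$$\gamma(P)\le\gamma_\infty(P)\le\frac2d\,m^{d-2}.$$

*Proof.* Condition (A1) is clear. Let $x\notin[-\kappa,\kappa]^d$ and $y\in[\delta,\Delta]$.

If $s(x)>0$, choose $i\ge3$ with $|x_i|>\kappa$. Moves in direction $i$ leave $W$ unchanged. The outward move does not decrease $s$. The inward move does not increase $s$, because $y\le2\kappa$. If $s(x)=0$, choose $i\in\{1,2\}$ with $|x_i|>\kappa$. Then $s$ vanishes on the whole line $x+\mathbb Re_i$.

In both cases, (17) shows that the two ratios in (2), evaluated at $x$, are at most $e^{-\alpha y}$. On the chosen line, $p$ is a non-increasing function of $|x_i|$. So each ratio, as a function of $y$, takes values in $[0,1]$ and has at most two monotone pieces. By Helly's selection theorem, any sequence tending to infinity has a subsequence along which $i$ is constant and both ratios converge for every $y$. This proves (A3′), and (A3⁺) when $\kappa\ge\Delta$.

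Now let $P=d^{-1}\sum_iM_i$ and $A_j:=C_j\times C_j\times\mathbb R^{d-2}$. These sets eventually avoid any cube, and

$$\mathcal E(\mathbb 1_{A_j})=\frac1d\sum_{i=1}^2\Phi_{i,j},\qquad\Phi_{i,j}:=\int_{A_j}\pi(dx)\,M_i(x,A_j^c).$$

The two values of $i$ are treated in the same way, so it suffices to prove

$$\limsup_j\ \Phi_{1,j}/\pi(A_j)\le m^{d-2}. \tag{19}$$

Fix $0<\varepsilon<1/2$, and let

$$H_j:=\{x:\ x_2\in C_j,\ \operatorname{dist}(x_2,\mathbb Z)\ge\varepsilon,\ s(x)\ge\varepsilon\}.$$

Membership of $H_j$ does not depend on $x_1$, so $M_1$ preserves the restriction of $\pi$ to $H_j$. The stationary flow from $H_j\cap A_j$ to $H_j\setminus A_j$ is therefore at most $\pi(H_j\setminus A_j)$. Hence

$$\Phi_{1,j}\le\pi(A_j\setminus H_j)+\pi(H_j\setminus A_j).$$

Let $l$ be the Lipschitz constant of $v$. Since $W=0$ on $A_j$, the law $\pi(\cdot\,|A_j)$ is a product measure. Under it, $x_3,\dots,x_d$ have density proportional to $e^{-v}$, and $|x_2|$ has density at most $e^l$ on $[j,j+1]$. Thus

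$$\frac{\pi(A_j\setminus H_j)}{\pi(A_j)}\le\pi(s<\varepsilon\,|A_j)+2\varepsilon e^l.$$

The right side does not depend on $j$, and it tends to $m^{d-2}$ as $\varepsilon\downarrow0$.

On $H_j$, we have $W(x)s(x)\ge\varepsilon j^2\{\operatorname{dist}(x_1,C_j)\wedge\varepsilon\}$. Also $\int_{C_j}e^{-v}\ge2e^{-v(j+1)}$. Integrate over $x_1$ first, separating the points within distance $\varepsilon$ of $C_j$ from the others. For $j\ge1$, this gives

$$\frac{\pi(H_j\setminus A_j)}{\pi(H_j\cap A_j)}\le\frac{2e^{2l}}{\varepsilon j^2}+\frac12\,e^{v(j+1)-\varepsilon^2j^2}\int_{\mathbb R}e^{-v}.$$

Since $v$ grows at most linearly, the right side tends to zero as $j\to\infty$. Letting $j\to\infty$ and then $\varepsilon\downarrow0$ proves (19). □

**Remark 3.** By Proposition 1, for any reversible hybrid sampler and this target, no drift function has a drift constant below $1-2m^{d-2}/d$ outside a bounded set. Likewise, every rate $r$ of $V$-uniform ergodicity satisfies $1/r\ge1-2m^{d-2}/d$. The bottleneck also affects deterministic scans. By a union bound, one sweep started from $\pi(\cdot\,|A_j)$ leaves $A_j$ with probability at most $2m^{d-2}+o(1)$.

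### 3.2. Examples

3.2.1. *Example 1.* Take $v(t)=\alpha|t|$ and $\kappa=\Delta$. Then (17) holds for all $y\in[0,\Delta]$, so (A3⁺) holds for every $\delta$, and

$$m=1-e^{-\alpha\Delta}.$$

This target has no energy barrier. Its density increases along the path which takes $x_d,\dots,x_1$ to zero in turn.

For this example we can also identify the order of the ordinary spectral gap. Let all $q_i=q$, with (A2) and (3) in force. The ratios in (2) are at most $e^{-\alpha y}$ at every point outside $K=[-\Delta,\Delta]^d$, for a suitable index. So the proof of (16) applies with this cube, $\beta=\alpha$ and $L=\Delta$. On $K$ the target is a product measure, so $d\,\gamma_K$ does not depend on $d$. Hence, for fixed $\alpha$, $\Delta$ and $q$, the gap $\gamma(P_{\rm RS})$ is of exact order $d^{-1}(1-e^{-\alpha\Delta})^d$.

3.2.2. *Example 2.* Moves across zero permit a smaller value of $m$. For $0<\varepsilon<\delta$, put

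$$\chi(t):=\sum_{k\ge0}\Big(1\wedge\frac{(t-\Delta/2-k\delta)_+}{\varepsilon}\Big),\qquad v(t):=\alpha\Delta\,\chi(|t|),\qquad\kappa:=\frac\Delta2+\varepsilon.$$

For $t\ge\kappa$ and $y\in[\delta,\Delta]$, we have $t-y>-\Delta/2$. Therefore

$$\chi(|t-y|)=\chi(t-y)\le\chi(t-\delta)=\chi(t)-1,$$

which gives (17). As $\varepsilon\downarrow0$,

$$m\longrightarrow\Big(1+\frac{2\delta}{\Delta(e^{\alpha\Delta}-1)}\Big)^{-1}<\frac\Delta\delta\,\tanh(\alpha\Delta/2).$$

So $m\le(\Delta/\delta)\tanh(\alpha\Delta/2)$ for small $\varepsilon$.

### 3.3. The worst-case rate

Let all the $q_i$ equal one density $q$ satisfying (A2). Write $g_d(\Delta)$ for the infimum of $\gamma_\infty(P_{\rm RS})$ over the targets on $\mathbb R^d$ satisfying (A1) and (A3′). Write $g_d^+(\Delta)$ for the corresponding infimum under (A1) and (A3⁺).

**Corollary 6.** *(a) Fix $\alpha$, $\delta$, $q$ and $\Delta_0>\delta$ with $\int_\delta^{\Delta_0}q>0$. There is $c>0$ such that, for all $d\ge3$ and all $\Delta\in[\Delta_0,\infty]$,*

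$$\frac cd\,(1-e^{-\alpha\Delta})^d\ \le\ g_d^+(\Delta)\ \le\ \frac6d\,(1-e^{-\alpha\Delta})^d \tag{20}$$

*and*

$$\frac cd\,\tanh^d(\alpha\Delta/2)\ \le\ g_d(\Delta)\ \le\ g_d^+(\Delta). \tag{21}$$

*(b) In the same setting, let $\Delta_d\ge\Delta_0$. Then $d\,g_d(\Delta_d)$ is bounded away from zero if and only if $\alpha\Delta_d\ge\log d-O(1)$. Moreover, $1/g_d(\Delta_d)$ is polynomially bounded if and only if $\alpha\Delta_d\ge\log d-\log\log d-O(1)$. Both statements also hold for $g_d^+$.*

*(c) If $d\ge3$, $(1-1/d)\Delta\le\delta<\Delta<\infty$, and (3) holds, then*

$$\frac{\xi}{152\,d}\tanh^d(\alpha\Delta/2)\ \le\ g_d(\Delta)\ \le\ \frac{26}{d}\tanh^d(\alpha\Delta/2).$$

*Proof.* (a) The lower bounds follow from (12), with $h$ chosen for $\Delta_0$. For finite $\Delta$, the upper bound in (20) follows from Theorem 5 and Example 1, since $2(1-e^{-1})^{-2}<6$. For $\Delta=\infty$, apply $\gamma_\infty\le1/d$ to $p(x)\propto\exp(-\alpha\sum_k|x_k|)$. The inequality $g_d\le g_d^+$ holds by inclusion of the classes.

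(b) Put $u=e^{-\alpha\Delta_d}\le e^{-1}$. Then

$$e^{-4u}\le(1-u)^2\le\tanh(\alpha\Delta_d/2)\le1-u\le e^{-u}.$$

By (a), both $d\,g_d$ and $d\,g_d^+$ lie between $ce^{-4du}$ and $6e^{-du}$. The two properties are thus equivalent to $du=O(1)$ and $du=O(\log d)$, respectively.

(c) By concavity, $\tanh(\alpha\delta/2)\ge(1-1/d)\tanh(\alpha\Delta/2)$. The lower bound follows from (13) and $(1-1/d)^d\ge1/4$. The upper bound follows from Theorem 5 and Example 2, since $(\Delta/\delta)^{d-2}\le e$ and $2e/\tanh^2(1/2)<26$. □

**Remark 4.** Part (c) shows that no larger function of $\alpha\Delta$ can replace the base $\tanh(\alpha\Delta/2)$ under (A3′) alone. More directly, the value of $m$ in Example 2 approaches this base as $\delta\uparrow\Delta$ and $\varepsilon\downarrow0$. For a fixed finite window, with crossings of zero allowed, we have not determined the exact exponential rate of $g_d(\Delta)$. It is bracketed by (21) and Examples 1 and 2.

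### 3.4. A necessary condition for drift functions of the density

Theorem 4 does not assert that $p^{-s}$ satisfies a one-step drift inequality. Without large steps this is false, and no other function of $p$ can take its place.

**Proposition 7.** *Let $d\ge2$ and $q_i=q$ for all $i$, where $q$ satisfies (A2) and*

$$\int_0^\infty y\,q(y)\,dy<\frac{d-1}{\alpha e}. \tag{22}$$

*There is a density $p$ satisfying (A1) and (A3⁺), with $\delta=1/\alpha$ and $\Delta=\infty$, which has the following property. For no Borel $\varphi:(0,\infty)\to[1,\infty)$ and no $\lambda<1$ does $V=\varphi\circ p$ satisfy $P_{\rm RS}V\le\lambda V$ at every point outside a bounded set.*

*Proof.* Let $Y$ have density $q$. By (22), we may choose $R$ so large that

$$(d-1)\,e^{-1}\,\mathbb P(1/R\le|Y|\le R)>\alpha\,\mathbb E[Y_-]. \tag{23}$$

Let $p\propto e^{-U}$, where

$$U(x):=\alpha|x_1|+\sum_{k=2}^d\Big\{\big(|x_1x_k|\wedge1\big)+\alpha(|x_k|-R)_+\Big\}.$$

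The function $U$ is non-decreasing in each $|x_i|$, with slope at least $\alpha$ beyond $R$. Any sequence tending to infinity has a subsequence along which some $|x_i|$ tends to infinity. This gives (A3⁺), with the limits obtained from Helly's theorem and a diagonal argument.

Consider one step from $x(t):=(t/\alpha,0,\dots,0)$, where $t\ge\alpha R$. Note that $U(x(t))=t$. If coordinate $1$ is selected, the increment of $U$ is at least $-\alpha Y_-$. If another coordinate is selected, the increment is non-negative. In the latter case, a proposal with $1/R\le|Y|\le R$ raises $U$ by exactly one and is accepted with probability $e^{-1}$. By (23), the increment therefore stochastically dominates a random variable $\zeta$ which has positive mean and whose law does not depend on $t$.

Suppose that the drift inequality holds, and write $V=\tilde\varphi\circ U$. Choose $t_0\ge\alpha R$ so that it holds at $x(t)$ for all $t\ge t_0$. Define a real Markov chain $\{t_n\}$, started at $t_0$, by letting $t_{n+1}$ be the value of $U$ after one RSM step from $x(t_n)$. Stop it at the first time $\tau$ at which $t_n<t_0$. Since $\tilde\varphi\ge1$, the drift inequality gives

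$$\mathbb P(\tau>n)\le\mathbb E\big[\tilde\varphi(t_n)\,\mathbb 1_{\{\tau>n\}}\big]\le\lambda^n\tilde\varphi(t_0)\longrightarrow0.$$

On the other hand, the chain can be coupled to stay above a random walk with increments distributed as $\zeta$. Since $\mathbb E\zeta>0$, with positive probability that walk never falls below its starting point. Hence $\mathbb P(\tau=\infty)>0$, a contradiction. □

**Remark 5.** For $\delta=1/\alpha$ and $\Delta=\infty$, the integrals in (1) and (22) differ by at most $1/(2\alpha)$. So, for drift functions of the density, the threshold of FMRR is optimal up to a factor tending to $e/(e-1)$ as $d\to\infty$. For a fixed Gaussian proposal, (22) holds in all large dimensions. No function of $p$ is then a drift function for the target of Proposition 7, although by Theorem 4 its gap at infinity is of order $1/d$.
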